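# A short proof of Wasserstein tomography for Gibbs states with decaying correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onorati, Rouzé, Stilck França and Watson proved that an $n$-qubit Gibbs state with exponentially decaying correlations can be learned to error $\varepsilon n$ in the quantum Wasserstein distance from $\operatorname{polylog}(n)$ copies. They require a commuting Hamiltonian, a high temperature, or uniform clustering and Markov conditions. We give one short proof for the three cases. It shows that decay of correlations over the family of candidate states suffices by itself, and that the number of copies can be taken independent of $n$.

The proof uses no Hamiltonian learning algorithm, belief propagation or transport inequality. Its main step is an exact Pauli twirling identity, which yields in under a page the strong convexity of the log-partition function recently established by Ji and Wang. The theorem of Onorati et al. on learning thermal phases follows in a few more lines.

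## I. Introduction

Reconstructing a general state of $n$ qubits takes exponentially many copies. In trace distance, even a product state takes polynomially many. In many-body physics one usually wants less, namely the values of extensive quantities up to a small error per site. The quantum Wasserstein distance $W_1$ of [DMTL21] measures this kind of error.

**Gibbs state tomography.** Rouzé and Stilck França [RS24] showed that Gibbs states obeying a transportation cost inequality can be learned in $W_1$ from very few copies. Onorati, Rouzé, Stilck França and Watson [ORSW23] extended this to three classes of states with exponentially decaying correlations. For commuting and for high-temperature models, they prove a continuity bound by quantum belief propagation and import a Hamiltonian learning algorithm for each class [AAKS, HKT24]. For the third class they develop an approximate transportation cost inequality.

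Here we derive their theorem from an upper and a lower bound on the linear response of a Gibbs state. We prove both bounds in full, including the locality estimate they share. The only tools are Duhamel's formula, the maximum principle, and the inequalities of Grönwall, Cauchy–Schwarz and Hoeffding.

**Learning phases of matter.** A second result of [ORSW23] predicts local expectation values throughout a thermal phase from samples taken at random points of it. Our upper bound reduces this task to the estimation of a histogram.

## II. Summary of main results

Let $\Lambda\subset\mathbb Z^D$ be a box with $n$ sites, each carrying a qubit. Write $d$ for the lattice distance and $B_j(r)$ for the ball of radius $r$ around $j$. The learner knows $\beta>0$ and the family

$$H(x)=\sum_{j\in\Lambda}h_j(x_j),\qquad \sigma(\beta,x)=\frac{e^{-\beta H(x)}}{\operatorname{tr}e^{-\beta H(x)}},\qquad x=(x_j)_{j\in\Lambda}\in[-1,1]^{\ell n}.\tag{II.1}$$

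Each $h_j(x_j)$ is supported in $B_j(r_0)$, has norm at most $h$, and is an affine function of $x_j\in[-1,1]^\ell$. This includes the linear setting of [ORSW23, Appendix A]; for nonlinear parameters see Remark B.3. The terms need not commute or be linearly independent.

A state $\sigma$ has *exponential decay of correlations* if

$$\big|\operatorname{tr}[\sigma XY]-\operatorname{tr}[\sigma X]\operatorname{tr}[\sigma Y]\big|\le C_0\min\{|S|,|S'|\}\,\|X\|\,\|Y\|\,e^{-\nu d(S,S')}\tag{II.2}$$

for all observables $X,Y$ supported in disjoint regions $S,S'$. Here $\|\cdot\|$ is the operator norm, and $C_0,\nu>0$ depend on neither $x$ nor $n$.

The letters $C,c$ denote positive constants that depend only on $D,r_0,\ell,h,\beta,C_0,\nu$. They may change from line to line.

### A. Tomography of Gibbs states

**Definition II.1** ([DMTL21]). The Lipschitz constant of an observable $L$ and the Wasserstein distance between two states are

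$$\|L\|_{\rm Lip}=2\max_{k\in\Lambda}\min_{L_{k^c}}\|L-L_{k^c}\otimes I_k\|,\qquad W_1(\rho,\sigma)=\sup_{\|L\|_{\rm Lip}\le1}\operatorname{tr}[L(\rho-\sigma)].$$

**Theorem II.2** (Gibbs state tomography). *Suppose that the states (II.1) satisfy (II.2), and let $\varepsilon,\delta\in(0,1)$. There is an algorithm that performs single-qubit measurements on*

$$N=\mathcal O\big(\varepsilon^{-2}\log(2/\delta)\big)$$

*copies of an unknown $\sigma(\beta,x)$ and outputs parameters $\hat x$ such that $W_1(\sigma(\beta,x),\sigma(\beta,\hat x))\le\varepsilon n$ with probability at least $1-\delta$.*

This contains the main theorem of [ORSW23] (Theorems II.3 and C.1 there), which reaches the same conclusion in three cases.

- **Commuting terms with (II.2)**, using $\mathcal O(\varepsilon^{-2}\log(\delta^{-1})\operatorname{polylog}n)$ copies. We do not need commutativity.
- **Case (i), high temperature**, with the same bound. There is $\beta_c>0$, depending only on $D,r_0,h$, such that for $\beta<\beta_c$ all the states (II.1) satisfy (II.2) [KGK+14, Theorem 2]. As in [ORSW23], this citation serves only to verify the hypothesis.
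- **Case (ii), uniform clustering and Markov conditions**, using $\mathcal O(\varepsilon^{-4}\operatorname{polylog}(n/\delta))$ copies. Uniform clustering includes (II.2), and we do not need the Markov condition.

We impose (II.2) on the whole family, as [ORSW23] does. Its Condition A.1 takes the constants independent of $x$, and its Corollary C.4 uses the decay along the segment from $x$ to the estimate. Neither argument applies when (II.2) for a single state is all that is known. The assumptions of case (ii) can also be read as a promise about the unknown $x$ alone, and Appendix D proves that version separately.

**Proof ideas.** Perturbing $\beta H$ in the direction $V$ changes the expectation of $Y$ at the rate $-\langle V;Y\rangle$, where $\langle\,\cdot\,;\cdot\,\rangle$ is the Kubo–Mori covariance. For a combination $V=\sum_Pv_PP$ of local Pauli strings we show that

$$|\langle V;L\rangle|\le C\|v\|_1\|L\|_{\rm Lip}\qquad\text{and}\qquad\langle V;V\rangle\ge c\|v\|_2^2.\tag{II.3}$$

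Integrating both bounds along a segment gives

$$W_1(\sigma(\beta,x),\sigma(\beta,y))\le C\sqrt n\,\|e(x)-e(y)\|_2,\tag{II.4}$$

where $e(x)$ is the vector of local Pauli expectations. The algorithm measures this vector and outputs the best fit.

The first bound in (II.3) follows from (II.2) by the maximum principle. The second rests on the operator identity

$$\mathbb E\,[Q,V]\,PQ=v_P\,I,$$

where $Q$ is a uniformly random Pauli string on a neighbourhood of $P$. The right side is a multiple of the identity, so $v_P$ can be read off without loss in any state. The left side sees $V$ only through a commutator, which makes distant tests nearly orthogonal after a slight smoothing in time. One application of Cauchy–Schwarz completes the argument.

### B. Learning expectation values in a thermal phase

Now the learner receives $N$ independent uniform points $x^{(k)}\in[-1,1]^{\ell n}$ and one copy of each $\sigma(\beta,x^{(k)})$. The aim is to predict $f_O(x)=\operatorname{tr}[\sigma(\beta,x)O]$ for $O=\sum_{l=1}^MO_l$, where each $O_l$ has support of diameter at most $k_0$. For this task the constants may also depend on $k_0$.

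**Theorem II.3** (Learning a thermal phase). *Suppose that the states (II.1) satisfy (II.2). Single-qubit measurements on $N=\mathcal O\big(\log(2n/\delta)\,e^{C\log^{D+1}(2/\varepsilon)}\big)$ samples give estimators $\hat f_O$ such that, with probability at least $1-\delta$,*

$$\sup_x|f_O(x)-\hat f_O(x)|\le\varepsilon\sum_l\|O_l\|\qquad\text{for all such }O.$$

This is [ORSW23, Theorem II.5] without its factor $\log(M/\delta)$. We do not treat the extension to ground states given there.

## III. Comparison to previous work

### A. Classical literature

The second bound in (II.3) says that the log-partition function is strongly convex, uniformly in the volume. For classical lattice systems, results of this kind go back to Dobrushin and Nakhapetyan [DN74]. Bounding a variance from below by pairing with a test function is the method of Cramér and Rao.

### B. Previous work on Gibbs state tomography and Hamiltonian learning

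Anshu, Arunachalam, Kuwahara and Soleimanifar [AAKS21] introduced the analysis of moment matching for quantum Gibbs states through strong convexity, with a constant of order $1/n$. Constants independent of $n$ followed at high temperature [HKT24], for commuting models [RS24] and for chains [KG26]. Ji and Wang [JW26] then settled the general case, and our Proposition B.2 is their theorem at fixed $\beta$. Other learning algorithms valid at every temperature appear in [CAN25, Ber26, Yan26].

The shortest proof of the tomography theorem that we can assemble from this literature combines [JW26] with the continuity bound of [ORSW23]. We simplify both parts.

*Strong convexity.* Ji and Wang pair $V$ with a sum of filtered commutator tests, whose Gram matrix decays by locality alone. That scheme is theirs, and we follow it. To show that their tests detect $V$, they prove a coercivity estimate, which sharpens a comparison of local norms from [CAN25] and transfers it between two inner products. They then pass from the ordinary variance to the Kubo–Mori variance by the Falk–Bruch inequality.

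Our contribution is the choice of tests. Before smoothing they are exactly dual to the Pauli strings, so no coercivity estimate or comparison of local norms is needed. Working in the symmetric inner product also removes the Falk–Bruch step. The longer argument of [JW26] does give a good dependence on $\beta$, which we do not attempt.

*Continuity.* The passage from (II.2) to a local response is usually made by belief propagation [Has07, BK19, ORSW23, CMTW25]. We use analyticity in a strip instead. We also decompose the Lipschitz observable site by site, whereas [ORSW23] cuts it at radius of order $\log n$. This removes the polylogarithmic loss.

The remaining ingredients are standard. Lemma A.1(b) is the Lieb–Robinson bound [LR72] with its usual proof. Gaussian smoothing and analytic continuation in time are textbook devices for equilibrium states [BR]. The measurements are those of classical shadows [HKP20].

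### C. Previous work on phases of matter

Discretising the parameters near an observable, as we do for Theorem II.3, is the approach of [ORSW23] and [LHT+24]. Appendix D draws on the preparation of Gibbs states by recovery channels [BK19] and on local reversibility [SLM+25], which was applied to learning in [HKK+26].

## IV. Discussion and conclusions

The three cases of the tomography theorem have a common cause. At any fixed temperature, local expectation values determine the interactions stably. Decay of correlations is needed only for the interactions to determine the state stably in $W_1$.

Like the statement it reproves, Theorem II.2 concerns the number of copies, and we claim no bound on the time needed to find the best fit. It would be interesting to know whether (II.2) for the unknown state alone already allows the rate $\varepsilon^{-2}$.

# Supplemental Material

## Appendix A: Preliminaries

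Fix $x$ and write $K=\beta H(x)$, $\sigma=\sigma(\beta,x)$ and $\langle X\rangle=\operatorname{tr}[\sigma X]$. For complex $z$ put

$$X(z)=\sigma^{-iz}X\sigma^{iz}=e^{izK}Xe^{-izK}.$$

If $K$ is replaced by $K+sV$, Duhamel's formula gives

$$\frac{d}{ds}\Big|_{s=0}\langle Y\rangle=-\langle V;Y\rangle,\qquad\langle V;Y\rangle:=\int_0^1\operatorname{tr}[\sigma^{1-z}V\sigma^zY]\,dz-\langle V\rangle\langle Y\rangle.\tag{A.1}$$

Let $\mathcal P$ be the set of non-identity Pauli strings whose support has diameter at most $2r_0$. Up to a scalar, every $H(x)$ is a real combination of these strings. Choose a site $j_P$ in the support of each $P\in\mathcal P$. Each site is chosen at most $C$ times, so $|\mathcal P|\le Cn$. Using $2|v_Pv_{P'}|\le v_P^2+v_{P'}^2$, we also get

$$\sum_{P,P'\in\mathcal P}|v_Pv_{P'}|\,e^{-d(j_P,j_{P'})/4}\le C\|v\|_2^2\qquad(v\in\mathbb R^{\mathcal P}).\tag{A.2}$$

To measure how well an operator is localised around a site $j$, define

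$$\partial_kX=\max_U\|[X,U]\|,\qquad q_j(X)=\|X\|+\sum_{k\in\Lambda}e^{d(j,k)}\,\partial_kX,$$

where $U$ runs over the three Pauli matrices at site $k$. Clearly $\partial_kL\le\|L\|_{\rm Lip}$. The norm $q_j$ is invariant under adjoints, and the Leibniz rule gives $q_j(XY)\le q_j(X)q_j(Y)$.

The normalised partial trace over a region $S$ is $\tau_S(X)=\mathbb E\,QXQ$, where $Q$ is a uniformly random Pauli string on $S$. It is the product of the commuting contractions $\tau_k$, $k\in S$. Since $\|X-\tau_kX\|\le\partial_kX$, telescoping gives

$$\|X-\tau_SX\|\le\sum_{k\in S}\partial_kX\le e^{-d(j,S)}q_j(X).\tag{A.3}$$

**Lemma A.1.** *For all operators $X,Y$, sites $j,k$ and real $t$:*

*(a)* $\ \|[X,Y]\|\le4e^{-d(j,k)/2}q_j(X)\,q_k(Y)$;

*(b)* $\ q_j(X(t))\le e^{C|t|}q_j(X)$.

*Proof.* (a) Let $S$ be the set of sites at distance at least $d(j,k)/2$ from $j$. Its complement is at least as far from $k$. The operators $\tau_SX$ and $\tau_{S^c}Y$ commute, so the claim follows from (A.3).

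(b) Let $U$ be a Pauli matrix at $k$. Then $[K,U]$ has norm at most $C$ and is supported in $S=B_k(2r_0)$, so it commutes with $\tau_S(X(s))$. For $t\ge0$, differentiating $U(-t)$ and using (A.3) gives

$$\begin{aligned}\|[X(t),U]\|=\|[X,U(-t)]\|&\le\partial_kX+\int_0^t\big\|[X(s),[K,U]]\big\|\,ds\\&\le\partial_kX+C\int_0^t\sum_{k'\in S}\partial_{k'}X(s)\,ds.\end{aligned}$$

Maximise over $U$, multiply by $e^{d(j,k)}$ and sum over $k$. This yields $q_j(X(t))\le q_j(X)+C\int_0^tq_j(X(s))\,ds$, and Grönwall's inequality applies. Negative $t$ is treated in the same way. ∎

## Appendix B: Gibbs state tomography

### 1. Upper bound on the response

**Proposition B.1.** *If $\sigma$ satisfies (II.2), then for every $P\in\mathcal P$ and every observable $Y$,*

$$|\langle P;Y\rangle|\le C\sum_{k\in\Lambda}e^{-c\,d(j_P,k)}\,\partial_kY\le C\|Y\|_{\rm Lip}.$$

*Proof.* Put $j=j_P$. Suppose first that $Y$ is supported at distance at least $r$ from $j$. For any operator $X$,

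$$|\langle XY\rangle-\langle X\rangle\langle Y\rangle|\le Ce^{-cr}q_j(X)\|Y\|.\tag{B.1}$$

This is trivial for $r=0$. For $r>0$, use (A.3) to replace $X$ by an operator supported in $B_j(r/2)$, and apply (II.2) to the real and imaginary parts of that operator. The volume of the ball is absorbed in the exponential. Taking adjoints gives (B.1) with $\langle YX\rangle$ in place of $\langle XY\rangle$.

The function $F(z)=\operatorname{tr}[\sigma^{1-z}P\sigma^zY]-\langle P\rangle\langle Y\rangle$ is entire, and bounded on the strip $0\le\operatorname{Re}z\le1$. Its boundary values are

$$F(it)=\langle P(t)Y\rangle-\langle P(t)\rangle\langle Y\rangle,\qquad F(1+it)=\langle YP(t)\rangle-\langle P(t)\rangle\langle Y\rangle.$$

By (B.1) and Lemma A.1(b), both have modulus at most $Ce^{C|t|-cr}\|Y\|$. Since $|e^{z^2}|\le e^{1-(\operatorname{Im}z)^2}$ on the strip, the maximum principle gives $|e^{z^2}F(z)|\le Ce^{-cr}\|Y\|$ throughout it. Integrating $F$ over $[0,1]$, we obtain

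$$|\langle P;Y\rangle|\le Ce^{-cr}\|Y\|.\tag{B.2}$$

For general $Y$, list the sites $k_1,\dots,k_n$ in order of distance from $j$, and put $Y_l=\tau_{k_1}\cdots\tau_{k_{l-1}}(Y-\tau_{k_l}Y)$. These observables sum to $Y$ up to a scalar. Each $Y_l$ has norm at most $\partial_{k_l}Y$ and is supported at distance at least $d(j,k_l)$ from $j$. Apply (B.2) to each of them and sum. ∎

### 2. Lower bound on the response

The next statement does not require decay of correlations.

**Proposition B.2** (Strong convexity, first proved in [JW26]). *If $V=\sum_{P\in\mathcal P}v_PP$ with $v$ real, then $\langle V;V\rangle\ge c\|v\|_2^2$.*

*Proof.* *Step 1: reading off a coefficient.* Fix $P\in\mathcal P$. Let $S$ be the set of sites within distance $2r_0$ of its support, and let $Q$ be a uniformly random Pauli string on $S$. For every $P'\in\mathcal P$,

$$\mathbb E\,[Q,P']\,PQ=\tau_S(P'P)-P'\tau_S(P)=\delta_{PP'}\,I.\tag{B.3}$$

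Indeed, $\tau_S(P)=0$, and $\tau_S(P'P)$ vanishes unless $P'$ agrees with $P$ on $S$. In that case the support of $P'$ meets that of $P$, so it lies in $S$, and $P'=P$.

*Step 2: smoothing.* Let $g$ be the centred Gaussian density with standard deviation $\theta\le1$. Define

$$a=\int g(t)\,Q(t)\,dt,\qquad b=\int g(t)\,(PQ)(t)\,dt,\qquad\lambda_P(Y)=\mathbb E\,\big\langle[a,Y]\,b\big\rangle.$$

In this step the constants do not depend on $\theta$. We have $\|a\|,\|b\|\le1$, and $q_{j_P}(a)\le C$ by Lemma A.1(b). Hence Lemma A.1(a) gives, for every operator $Y$ and site $k$,

$$|\lambda_P(Y)|\le Ce^{-d(j_P,k)/2}q_k(Y).\tag{B.4}$$

The commutators of $K$ with $Q$ and with $PQ$ have norm at most $C$, so $\|a-Q\|+\|b-PQ\|\le C\theta$. Together with (B.3) and (B.4), this shows that

$$|\lambda_P(P')-\delta_{PP'}|\le C\min\{\theta,\,e^{-d(j_P,j_{P'})/2}\}\le C\sqrt\theta\,e^{-d(j_P,j_{P'})/4}.$$

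Put $\lambda=\sum_Pv_P\lambda_P$. By (A.2), $|\lambda(V)-\|v\|_2^2|\le C\sqrt\theta\,\|v\|_2^2$. We now fix $\theta$ to be a constant so small that

$$|\lambda(V)|\ge\tfrac12\|v\|_2^2.\tag{B.5}$$

*Step 3: the norm of $\lambda$.* The formula $a(z)=\int g(t-z)Q(t)\,dt$ holds for real $z$, and therefore for all $z$, since both sides are entire. The same applies to $b$. Moreover $|g(t\pm i/2)|=e^{1/(8\theta^2)}g(t)$. By Lemma A.1(b), the operators

$$a_\pm=a(\pm i/2)=\sigma^{\pm1/2}a\,\sigma^{\mp1/2},\qquad b_-=b(-i/2)=\sigma^{-1/2}b\,\sigma^{1/2}$$

thus have $q_{j_P}$-norm at most $C$. So does $G_P:=\mathbb E\,(b_-a_+-a_-b_-)^\dagger$.

Consider the inner product $(X,Y)=\operatorname{tr}[\sigma^{1/2}X^\dagger\sigma^{1/2}Y]$. In it, $G_P$ represents $\lambda_P$:

$$(G_P,Y)=\mathbb E\operatorname{tr}\big[(b\sigma a-ab\sigma)Y\big]=\lambda_P(Y).$$

So $G=\sum_Pv_PG_P$ represents $\lambda$, and by (B.4) and (A.2),

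$$(G,G)=\sum_{P,P'}v_Pv_{P'}\,\lambda_P(G_{P'})\le C\|v\|_2^2.\tag{B.6}$$

*Step 4: Cauchy–Schwarz.* Let $\bar V=V-\langle V\rangle I$. In an eigenbasis of $\sigma$ with eigenvalues $p_k$, we have $\operatorname{tr}[\sigma^{1-z}\bar V\sigma^z\bar V]=\sum_{k,l}|\bar V_{kl}|^2p_k^{1-z}p_l^z$. This is convex in $z\in[0,1]$, so its integral $\langle V;V\rangle$ is at least its midpoint value $(\bar V,\bar V)$. Since $\lambda(I)=0$, (B.5) and (B.6) give

$$\tfrac14\|v\|_2^4\le|(G,\bar V)|^2\le(G,G)\,(\bar V,\bar V)\le C\|v\|_2^2\,\langle V;V\rangle.\qquad∎$$

### 3. The tomography algorithm

*Proof of Theorem II.2.* Put $e_P(x)=\operatorname{tr}[\sigma(\beta,x)P]$ for $P\in\mathcal P$. Given $x$ and $y$, let $V=\sum_Pv_PP$ be the traceless part of $\beta H(y)-\beta H(x)$. Let the subscript $s$ refer to the state with parameters $(1-s)x+sy$. By (A.1) and Proposition B.2,

$$v\cdot\big(e(x)-e(y)\big)=\int_0^1\langle V;V\rangle_s\,ds\ge c\|v\|_2^2,\qquad\text{so}\qquad\|v\|_2\le C\|e(x)-e(y)\|_2.\tag{B.7}$$

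By (A.1) and Proposition B.1, whenever $\|L\|_{\rm Lip}\le1$,

$$\operatorname{tr}\big[L(\sigma(\beta,x)-\sigma(\beta,y))\big]=\int_0^1\langle V;L\rangle_s\,ds\le C\|v\|_1\le C\sqrt n\,\|v\|_2.$$

This proves (II.4).

Measure every qubit of every copy in an independent, uniformly random Pauli basis. For a string $P$ of weight $|P|$, let $Z_P$ be $3^{|P|}$ times the product of the outcomes on its support if the bases there match $P$, and $0$ otherwise. Then $|Z_P|\le C$ and $\mathbb EZ_P=e_P(x)$. Let $\hat e_P$ be the mean of $Z_P$ over the $N$ copies, and output

$$\hat x\in\operatorname*{arg\,min}_{y\in[-1,1]^{\ell n}}\|e(y)-\hat e\|_2.$$

Integrating Hoeffding's tail bound gives $\mathbb E\exp\big(cN(\hat e_P-e_P(x))^2\big)\le2$ for each $P$. By convexity of the exponential,

$$\mathbb E\exp\big(cN\|\hat e-e(x)\|_2^2/|\mathcal P|\big)\le2.$$

Markov's inequality then gives $\|\hat e-e(x)\|_2^2\le Cn\log(2/\delta)/N$ with probability at least $1-\delta$. By the choice of $\hat x$, we have $\|e(\hat x)-e(x)\|_2\le2\|\hat e-e(x)\|_2$. On this event (II.4) yields

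$$W_1(\sigma(\beta,x),\sigma(\beta,\hat x))\le Cn\sqrt{\log(2/\delta)/N}.\qquad∎$$

*Remark B.3 (Nonlinear parameters).* Proposition B.2 applies along the segment from $H(x)$ to $H(y)$ even if that segment leaves the family. Hence (B.7) holds for any parameterisation. Suppose that the $h_j$ have bounded derivatives and that $\|x-y\|_1\le C\|v\|_1$, as for the changes of coordinates with bounded Jacobians in [ORSW23, Appendix F]. Proposition B.1, applied along the straight line from $x$ to $y$, then gives (II.4), and the theorem follows as before.

## Appendix C: Algorithm for learning observables in a thermal phase

*Proof of Theorem II.3.* Each $O_l$ is a combination of at most $C$ Pauli strings, with coefficients bounded by $\|O_l\|$. At most $Cn$ strings $Y$ can occur. After rescaling $\varepsilon$, it suffices to learn each $f_Y$ with $Y\ne I$ uniformly to error $C\varepsilon$.

By (A.1) and (B.2), the derivative of $f_Y$ in any coordinate of $x_j$ has modulus at most $Ce^{-c\,d(j,\operatorname{supp}Y)}$. For the sites $j$ within distance $C\log(2/\varepsilon)$ of $\operatorname{supp}Y$, cut the range of each coordinate of $x_j$ into $\lceil1/\varepsilon\rceil$ equal intervals. This divides the parameter cube into $J\le e^{C\log^{D+1}(2/\varepsilon)}$ cells of equal volume. Summing the derivative bounds shows that $f_Y$ varies by at most $C\varepsilon$ on each cell.

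Measure the samples as in Appendix B. On a cell $\Pi$, set

$$\hat f_Y=\frac JN\sum_{k=1}^N\mathbf 1[x^{(k)}\in\Pi]\,Z_Y^{(k)}.$$

This is a mean of $N$ independent variables bounded by $CJ$, and its expectation is the average of $f_Y$ over $\Pi$. By Hoeffding's inequality and a union bound over strings and cells, $N\ge CJ^2\varepsilon^{-2}\log(2nJ/\delta)$ samples make all these estimates accurate to $\varepsilon$ with probability at least $1-\delta$. ∎

## Appendix D: Uniform clustering and Markov conditions at a single point

This appendix is not used above. It treats case (ii) when nothing is assumed about the other members of the family.

For $\Omega\subseteq\Lambda$, let $\sigma^\Omega$ be the Gibbs state, on the qubits of $\Omega$, of the terms $h_j(x_j)$ with $B_j(r_0)\subseteq\Omega$. Call $x$ *admissible* if every $\sigma^\Omega$ satisfies (II.2) and the conditional mutual information bound

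$$I(S_1:S_3|S_2)\le C_0e^{-\nu w}$$

whenever $S_1=\Omega\cap B_j(r)$, $S_3=\Omega\setminus B_j(r+w)$, $S_2$ is the rest of $\Omega$, and $w>2r_0$. The assumptions of [ORSW23, Corollary C.13], imposed at $x$, imply admissibility.

**Theorem D.1.** *If the unknown $x$ is admissible, the error guarantee of Theorem II.2 can be achieved by collective measurements on $\varepsilon^{-2}\operatorname{polylog}(2n/\varepsilon\delta)$ copies.*

This is within the bound $\mathcal O(\varepsilon^{-4}\operatorname{polylog}(n/\delta))$ of case (ii). We use two general facts about quantum states.

- **Recovery** [FR15]. For any state $\omega$ on $S_1S_2S_3$ there is a channel $\mathcal R$ from $S_2$ to $S_1S_2$ with $\|\omega-\mathcal R(\omega_{S_2S_3})\|_1\le2\sqrt{I(S_1:S_3|S_2)_\omega}$.
- **Hypothesis selection** [BO21, Theorem 1.5]. Suppose that one of $m$ known states is within $\gamma$ of an unknown state in trace norm. Then $\gamma^{-2}\operatorname{polylog}(m/\gamma\delta)$ copies suffice to find one within $4\gamma$, with probability at least $1-\delta$.

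*Proof.* Fix an integer $w>2r_0$. Call a quantity *negligible* if it is at most $Cn^Ce^{-cw}$, and write $\approx$ for equality up to negligible trace norm. Below, such errors are only added, and at most polynomially many times.

*Step 1: removing sites.* We claim that for $\Omega'\subseteq\Omega$, the marginals of $\sigma^\Omega$ and $\sigma^{\Omega'}$ on the sites farther than $w$ from $\Omega\setminus\Omega'$ differ negligibly. This is local indistinguishability [BK19, CMTW25], for which we include a short proof.

It suffices to remove one site $j$. In this step put $\sigma=\sigma^\Omega$ and $\omega=\sigma^{\Omega\setminus j}\otimes I/2$. Both satisfy (II.2), and $\Delta=\log\omega-\log\sigma$ has $q_j(\Delta)\le C$. The unitary $\Gamma_t=\sigma^{-it}\omega^{it}$ obeys

$$\tfrac d{dt}\,\Gamma_t^\dagger U\Gamma_t=i\,\Gamma_t^\dagger[U,\Delta(t)]\Gamma_t,$$

so $q_j(\Gamma_t)\le Ce^{C|t|}$ by Lemma A.1(b).

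Let $Y$ be an observable of norm at most $1$ supported outside $B_j(w)$, and put $F(z)=\operatorname{tr}[\sigma^{1-z}\omega^z(Y-\operatorname{tr}\sigma Y)]$. Then $|F(it)|\le Ce^{C|t|-cw}$ by (B.1), while $|F(1+it)|\le2$. The three-lines theorem for $e^{z^2}F(z)$ gives $|F(1/2)|\le Ce^{-cw}$. Exchange $\sigma$ and $\omega$, take the complex conjugate and subtract. The result is

$$|\operatorname{tr}[(\sigma-\omega)Y]|\;\operatorname{tr}[\sigma^{1/2}\omega^{1/2}]\le Ce^{-cw}.$$

By the Golden–Thompson inequality, $\operatorname{tr}[\sigma^{1/2}\omega^{1/2}]\ge e^{-\|\Delta\|/2}\ge c$. This proves the claim.

*Step 2: a reversible circuit.* Split $\Lambda$ into its residue classes $\Lambda_1,\dots,\Lambda_T$ modulo $6w+1$. Within one class, the balls $B_j(3w)$ are disjoint. Put $R=6wT$ and $\sigma_t=\sigma^{\Lambda_1\cup\dots\cup\Lambda_t}$, so that $\sigma_0$ is the scalar $1$ and $\sigma_T=\sigma(\beta,x)$. For $j\in\Lambda_t$ define two channels.

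- $\Psi_j$ discards all qubits present in $B_j(w)$. It then applies the recovery channel of $\sigma_{t-1}$ for that ball, acting within $B_j(2w)$.
- $\Phi_j$ discards all qubits present in $B_j(2w)$. It then applies the recovery channel of $\sigma_t$ for that ball, acting within $B_j(3w)$.

For $J\subseteq\Lambda_t$, write $\Psi_J,\Phi_J$ for the products over $j\in J$. Then

$$\Phi_J\Psi_J=\Phi_J,\qquad\Phi_J\sigma_t\approx\sigma_t,\qquad\Psi_{\Lambda_t}\sigma_t\approx\sigma_{t-1}.\tag{D.1}$$

The first relation holds because $\Phi_j$ discards everything on which $\Psi_j$ acts. The second follows from recovery, and the third from recovery and Step 1. Together they give $\Phi_{\Lambda_T}\cdots\Phi_{\Lambda_1}(1)\approx\sigma_T$.

*Step 3: running the circuit on another state.* Let $\rho_T=\sigma(\beta,y)$ with $y$ admissible. Suppose that the marginals of $\rho_T$ and $\sigma_T$ on every ball of radius $R$ are within $\eta$ in trace norm. Define $\rho_{t-1}=\Psi_{\Lambda_t}\rho_t$. We claim that for $j\in\Lambda_t$,

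$$\|(\mathrm{id}-\Phi_j)\rho_t\|_1\le2\eta+\text{negligible}.\tag{D.2}$$

Put $\mathcal M_t=\mathrm{id}-\Phi_j$, so that $\mathcal M_t\sigma_t\approx0$. For $s>t$, let $J$ be the set of $k\in\Lambda_s$ such that $B_k(3w)$ meets the region where $\mathcal M_{s-1}$ acts. Let $J'=\Lambda_s\setminus J$, and put $\mathcal M_s=\mathcal M_{s-1}\Psi_J$. The channels indexed by $J'$ commute with $\mathcal M_{s-1}$ and $\Psi_J$. With (D.1), this gives

$$\mathcal M_{s-1}\rho_{s-1}=\Psi_{J'}\mathcal M_s\rho_s,\qquad\mathcal M_s\sigma_s\approx\mathcal M_s\Phi_{J'}\Psi_{J'}\sigma_s\approx\Phi_{J'}\mathcal M_{s-1}\sigma_{s-1}.$$

Hence $\|\mathcal M_t\rho_t\|_1\le\|\mathcal M_T\rho_T\|_1$ and $\mathcal M_T\sigma_T\approx0$. The radius of action grows by at most $6w$ per layer, so $\mathcal M_T$ is a difference of two channels acting in $B_j(R-w)$.

Let $\Theta$ discard the exterior of $B_j(R)$ and rebuild it from $B_j(R)\setminus B_j(R-w)$, using the recovery channel of $\rho_T$. It commutes with $\mathcal M_T$, so

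$$\mathcal M_T\rho_T\approx\mathcal M_T\Theta\rho_T\approx\mathcal M_T\Theta(\rho_T-\sigma_T).$$

The right side has trace norm at most $2\eta$, which proves (D.2).

*Step 4: the Wasserstein bound.* Since $\rho_0=1$ and $\Phi_{\Lambda_t}\rho_{t-1}=\Phi_{\Lambda_t}\rho_t$, telescoping gives

$$\rho_T-\sigma_T\approx\sum_{t=1}^T\Phi_{\Lambda_T}\cdots\Phi_{\Lambda_{t+1}}(\mathrm{id}-\Phi_{\Lambda_t})\rho_t=\sum_{j\in\Lambda}E_j.$$

The last equality telescopes within each layer. Thus $E_j$ is the image of $(\mathrm{id}-\Phi_j)\rho_t$ under some of the other channels of layer $t$ and under all later layers.

The operator $(\mathrm{id}-\Phi_j)\rho_t$ has zero partial trace over $B_j(3w)$. Each later layer preserves this property once the radius is increased by $6w$. So $E_j$ has zero partial trace over $B_j(R)$, and (A.3) gives

$$|\operatorname{tr}[LE_j]|=\big|\operatorname{tr}[(L-\tau_{B_j(R)}L)E_j]\big|\le|B_j(R)|\,\|L\|_{\rm Lip}\|E_j\|_1.$$

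The same bound with $\Lambda$ in place of the ball controls the negligible remainder. By (D.2),

$$W_1(\rho_T,\sigma_T)\le CnR^D\eta+Cn^Ce^{-cw}.\tag{D.3}$$

*Step 5: the algorithm.* Take $w=\lceil C\log(2n/\varepsilon)\rceil$ and $\eta=c\varepsilon R^{-D}$, so that (D.3) is at most $\varepsilon n$ and the negligible errors are below $\eta/16$.

By Step 1, the marginal of $\sigma(\beta,x)$ on $B_j(R)$ is negligibly far from that of $\sigma^{B_j(R+w)}$. The latter state depends on $\mathcal O(R^D)$ parameters. It is $C$-Lipschitz in each of them in trace norm, by (B.2) with $r=0$, which uses no decay. A grid of parameters therefore gives $\exp(\operatorname{polylog}(2n/\varepsilon))$ candidates, one of which is within $\eta/8$ of the true marginal.

Run hypothesis selection on each ball with failure probability $\delta/n$. Disjoint balls can share copies, so $\mathcal O(R^D)$ batches suffice. With probability at least $1-\delta$, every selected state is within $\eta/2$ of the true marginal. Output any admissible $y$ whose marginals are within $\eta/2$ of the selected states. Such a $y$ exists because $x$ is one, and (D.3) applies to it. ∎
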